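# Multiplicative noise with high-dimensional data: Sharp limits on existence and consistency of MAP estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAP estimators for inverse problems with multiplicative noise have been analysed for data of a fixed finite dimension $J$. We determine what happens as $J$ grows. The prior is any nondegenerate centred Gaussian measure on a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The forward map is $1$-Lipschitz with components in $[1,2]$. The noise has independent components and is either multiplicative Gamma or mixed Gaussian. We find, up to constants depending only on the prior, the worst-case mean square error of the MAP estimator in data space, over all such maps and all true states in the Cameron–Martin unit ball. Compared with additive Gaussian noise, the rate has the extra term $N^{-1}\sum_k\lambda_k\min\{k,\log_+(J/k)\}$, where $N$ is the precision of the data. MAP estimators stay almost surely bounded as $J\to\infty$, for every such map, if and only if $\sum_k k\lambda_k<\infty$. When this series diverges, as it does for Brownian motion, we construct a smooth forward map with infinitely many components whose posterior is well-posed but almost surely has no mode.

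**Key words.** Bayesian inverse problems, multiplicative noise, MAP estimation, lower bounds, generic chaining.

## 1. Introduction

Let $X$ be a separable Hilbert space and let $\mathcal G=(\mathcal G_j)_{j\le J}$ be a forward map on $X$, with $J\in\mathbb N\cup\{\infty\}$. Each component is measured $n$ times at noise level $\varepsilon\in(0,1]$. We compare three models for the measurements $y_{ij}$, $i\le n$, $j\le J$:

(i) additive noise, $y_{ij}=\mathcal G_j(u)+\varepsilon\xi_{ij}$;

(ii) multiplicative noise, $y_{ij}=\eta_{ij}\,\mathcal G_j(u)$;

(iii) mixed noise, $y_{ij}=(1+\varepsilon\xi'_{ij})\,\mathcal G_j(u)+\varepsilon\xi_{ij}$.

Here $\xi_{ij},\xi'_{ij}$ are standard Gaussian, $\eta_{ij}$ is Gamma distributed with mean $1$ and variance $\varepsilon^2$, and all are independent. We call $N=n/\varepsilon^2\ge1$ the precision. The small noise and large data limits are both cases of $N\to\infty$.

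Models (ii) and (iii) are the main examples in Dunlop's study of multiplicative noise [4]. For fixed finite $J$, that paper proves well-posedness of the posterior and existence of MAP estimators. For mixed Gaussian noise it also proves small noise consistency along subsequences, and gives evidence for large data consistency. It ends with the expectation that similar results hold for infinite-dimensional data, under assumptions that provide a dominating measure. We determine how far the statements about MAP estimators extend in this direction.

The theory of MAP estimators with Gaussian priors on function spaces goes back to Dashti, Law, Stuart and Voss [3], and was completed and extended in [5, 6, 7]. These existence theorems assume a lower bound on the negative log-likelihood. With infinitely many observations that bound is itself in question, although Kretschmann [6] is able to treat a linear problem with Laplacian noise. Upper bounds on the error of penalized estimators are known for nonlinear problems with additive Gaussian noise [8], including heteroscedastic noise whose variance does not depend on the state [9]. Spokoiny [10] gives bounds in terms of an effective dimension, under smoothness conditions on the likelihood. To our knowledge, neither matching bounds for Lipschitz forward maps under multiplicative noise, nor the threshold below, were previously known.

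The mechanism is as follows. In models (ii) and (iii) the score has an exponential tail, even though the noise in (iii) is Gaussian. Among $2^k$ observations, one typically has a score of order at least $k$. A Lipschitz map can use $k$ coordinates of the state to select any one of these observations and raise its predicted value by $h$. If these coordinates have prior variance about $\lambda_k$, the gain in log-likelihood is about $hk$ and the prior penalty is about $h^2/\lambda_k$. Optimizing over $h$ and summing over dyadic $k$ leads to $\sum_k k\lambda_k$.

Several ingredients are classical. Narrow likelihood peaks were used against maximum likelihood by Bahadur [1], and Birgé and Massart [2] showed that minimum contrast estimators can be suboptimal on large classes. Our upper bound uses Talagrand's generic chaining and his dyadic treatment of ellipsoids [13]; see also [14]. In that language, $(\sum_k k\lambda_k)^{1/2}$ is the order of the $\gamma_1$ functional of the Cameron–Martin ball, and the role of $\gamma_1$ for exponential variables is due to Talagrand [12]. What we add is a family of forward maps attaining the chaining bound, and the sharp dependence on $J$.

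### 1.1. Our contributions

All statements concern Gaussian priors and $1$-Lipschitz forward maps with components in $[1,2]$. Define
$$
D_J(N)=\min\Big\{J,\ \sum_{k\le J}\log(1+N\lambda_k)\Big\},\qquad
\Lambda_J=\sum_{k\ge1}\lambda_k\tau_J(k),
$$
where $\tau_J(k)=\min\{k,\log_+(J/k)\}$. In particular $\Lambda_\infty=\sum_k k\lambda_k$.

- For finite $J$ and true states in the Cameron–Martin unit ball, the worst-case mean square error of the MAP estimator in data space has order $D_J(N)/N$ in model (i), and $(D_J(N)+\Lambda_J)/N$ in models (ii) and (iii) (Theorem 5.1). In the latter models, uniform consistency as $N\to\infty$ holds exactly when $\Lambda_J=o(N)$.
- If $\Lambda_\infty<\infty$, or the noise is additive, MAP estimators stay bounded as $J\to\infty$ and their cluster points minimize the limiting functional (Theorem 4.1).
- If $\Lambda_\infty=\infty$, one smooth forward map with $J=\infty$ gives, in models (ii) and (iii) and at every precision, a dominated and well-posed problem that almost surely has no MAP estimator (Theorem 4.2).
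- The posterior itself pays no such price: averaged over the prior, the mean square error of a posterior sample in data space tends to zero uniformly in $J$ (Proposition 5.4).

## 2. The Bayesian approach

### 2.1. The posterior distribution and its modes

Write $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Assumptions 2.1.**

(a) The space $X$ has an orthonormal basis $(e_k)_{k\ge1}$. Under the prior $\mu_0$, the coordinates $u_k=\langle u,e_k\rangle$ are independent $N(0,\lambda_k)$ variables, with $\lambda_1\ge\lambda_2\ge\cdots>0$ and $T:=\sum_k\lambda_k<\infty$.

(b) The forward map belongs to the class $\mathbb G_J$ of maps $\mathcal G:X\to[1,2]^J$ satisfying $|\mathcal G(u)-\mathcal G(v)|\le\|u-v\|_X$.

These assumptions hold throughout. Unless stated otherwise, $c,C>0$ and the constants implied by $\asymp$ depend only on the prior.

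The Cameron–Martin space $E$ has norm $\|u\|_E^2=\sum_k u_k^2/\lambda_k$, and its closed balls are compact in $X$. Let $\ell_j(t)$ be the log-likelihood of $y_j=(y_{ij})_{i\le n}$ when $\mathcal G_j(u)=t$. Set
$$
\Phi_J(u;y)=\sum_{j\le J}\big(\ell_j(\mathcal G_j(0))-\ell_j(\mathcal G_j(u))\big),\qquad I_J(u)=\Phi_J(u;y)+\tfrac12\|u\|_E^2 .
$$
The posterior is $\mu^y(\mathrm du)\propto e^{-\Phi_J(u;y)}\mu_0(\mathrm du)$.

As in [3, 4], a point $z$ is a *MAP estimator* if $\mu^y(B(z,\delta))/\sup_{v\in X}\mu^y(B(v,\delta))\to1$ as $\delta\downarrow0$, where the balls are those of $X$. It is a *weak mode* if $\limsup_{\delta\downarrow0}\mu^y(B(v,\delta))/\mu^y(B(z,\delta))\le1$ for every $v\in X$. Every MAP estimator is a weak mode.

We use two results of Lambley. If $\Phi_J(\cdot\,;y)$ is continuous on $X$ and the posterior is normalizable, the weak modes are exactly the minimizers of $I_J$ over $E$ [7, Proposition 2.6 and Corollary 3.3]. If $\Phi_J(\cdot\,;y)$ is also bounded below, MAP estimators exist and coincide with these minimizers [7, Theorem 1.1]. Both results apply when $J<\infty$, and we then write $\hat u_J$ for any measurable choice of MAP estimator.

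### 2.2. Structure of the likelihood

Suppose that the data arise from a true state $u^\dagger$, and put $g=\mathcal G(u^\dagger)$. The following proposition is proved in the appendix.

**Proposition 2.2.** *In each of the three models, for $t\in[1,2]$,*
$$
\ell_j(t)-\ell_j(g_j)=-K(g_j,t)+W_j(t),\qquad W_j(t)=\sum_{\alpha=1}^2\varphi_\alpha(g_j,t)Z_j^\alpha ,
$$
*where $K$ is the Kullback–Leibler divergence and the pairs $(Z_j^1,Z_j^2)$ are centred and i.i.d. Moreover:*

*(a) $cN(t-g_j)^2\le K(g_j,t)\le CN(t-g_j)^2$, and $\varphi_\alpha(g_j,\cdot)$ is $C$-Lipschitz and vanishes at $g_j$.*

*(b) $\mathbb E\exp(\theta Z_j^\alpha)\le\exp(2N\theta^2)$ for $|\theta|\le1/4$. In model (i) this holds for all $\theta$.*

*(c) If $g_j=1$ and $0<h\le1$, then $\mathbb P\big(W_j(1+h)\ge ch\sqrt N\big)\ge c$.*

*(d) In models (ii) and (iii), if $g_j=1$ and $0<h\le1$, then $\mathbb P\big(W_j(1+h)\ge chl\big)\ge c\,2^{-l}$ for every $l\ge1$.*

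Let $\mathbb P_u$ be the law of the data under the state $u$. When $J=\infty$, part (a) and Kakutani's theorem show that all the $\mathbb P_u$ are equivalent. For each $u$ the series $\Phi_\infty(u;y)$ converges almost surely, and $\mathrm d\mathbb P_u/\mathrm d\mathbb P_0=e^{-\Phi_\infty(u;\cdot)}$. Thus a dominating measure always exists, and Bayes' formula holds for almost every $y$.

## 3. Fluctuations of the likelihood

We first bound the random part of the log-likelihood over Cameron–Martin balls, and then construct maps that make it large. Put
$$
Q=Q_J(N)=\begin{cases}D_J(N)&\text{in model (i)},\\ D_J(N)+\Lambda_J&\text{in models (ii), (iii)}.\end{cases}
$$
This quantity is nondecreasing in $J$, and $c\le D_J(N)\le Q\le CJ$. Let $\tau=0$ in model (i) and $\tau=\tau_J$ otherwise. For $k\le k'$,
$$
\tau(k')\le(k'/k)\,\tau(k),\qquad \tau(k)\le\tau(k')+\log(k'/k).\tag{3.1}
$$

### 3.1. An upper bound

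In this subsection $J<\infty$, and $Z=(Z_j^\alpha)_{j\le J}$ for a fixed $\alpha$. The next lemma is proved in the appendix.

**Lemma 3.1.** *Let $k\ge1$ and let $\mathcal W$ be a set of at most $e^{Ak}$ unit vectors in $\mathbb R^J$. Then*
$$
\Big\|\max_{w\in\mathcal W}|\langle w,Z\rangle|\Big\|_4\le C_A\sqrt{k(N+\tau(k))}.
$$

**Proposition 3.2.** *Let $f:X\to\mathbb R^J$ be $1$-Lipschitz with $f(0)=0$, and put $F(u)=\langle f(u),Z\rangle$.*

*(a) For every $R>0$,*
$$
\Big\|\sup\big\{|F(u)|:\ \|u\|_E\le R,\ \sqrt N|f(u)|\le R\big\}\Big\|_4\le CR\sqrt Q .
$$

*(b) Suppose $Q_\infty(N)<\infty$ and let $\delta>0$. There is a map $\pi$ from the unit ball of $E$ to a finite subset of $X$, independent of $J$ and $f$, such that*
$$
\Big\|\sup_{\|u\|_E\le1}|F(u)-F(\pi u)|\Big\|_4\le\delta .
$$

*Proof.* Replacing $f$ by $f(R\,\cdot)/R$, we may take $R=1$.

*Step 1: nets.* Let $D=\sum_{k\ge1}\log(1+N\lambda_k)$, $k_0=2\lceil D\rceil$ and $k_i=2^ik_0$. Let $P_0$ project onto the first $k_0$ coordinates and, for $i\ge1$, let $P_i$ project onto the coordinates in $(k_{i-1},k_i]$. For $\|u\|_E\le1$ put
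$$
a_0=N^{-1/2},\quad\rho_0=1,\qquad a_i=\lambda_{k_{i-1}}^{1/2},\quad \rho_i=\|P_iu\|_X/a_i+4^{-i}\quad(i\ge1).
$$
Then $\sum_i\rho_i^2\le3$.

Fix a level $m\ge0$. The point $P_0u$ lies in the ellipsoid with semi-axes $\lambda_k^{1/2}$, $k\le k_0$. The $r/2$-neighbourhood of this ellipsoid is contained in the ellipsoid with semi-axes $(2\lambda_k+r^2/2)^{1/2}$. Comparing volumes with $r=4^{-m}a_0$ gives an $r$-net of cardinality at most
$$
\prod_{k\le k_0}(2+8\cdot16^mN\lambda_k)^{1/2}\le e^{C(m+1)k_0}.
$$
Approximate $P_0u$ by a point of this net.

For $1\le i\le m$, round the length of $P_iu$ down to a multiple of $4^{-m}a_i$, and round its direction to a $4^{-(m-i)}$-net of the sphere. There are at most $(4^m+1)(3\cdot4^{m-i})^{k_i}$ possible results, and the error is at most $4^{-(m-i)}a_i\rho_i$. For $i>m$, replace $P_iu$ by zero.

This defines a map $\pi_m$ with at most $e^{Ck_m}$ values, such that
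$$
\|u-\pi_mu\|_X\le d_m(u):=\sum_{i\ge0}4^{-(m-i)_+}a_i\rho_i .
$$
We have $d_{m-1}\le4d_m$. Also $d_m(u)\to0$, because $\sum_i a_i^2<\infty$.

*Step 2: chaining.* Put $\pi_{-1}=0$. Let $S_m$ be the maximum of $|\langle w,Z\rangle|$ over the normalized nonzero vectors $w$ proportional to $f(\pi_mu)-f(\pi_{m-1}u)$, or zero if there are none. Lemma 3.1 gives
$$
\|S_m\|_4\le C\sigma_m,\qquad\sigma_m^2:=k_m(N+\tau(k_m)).
$$
Suppose $|f(u)|\le3a_0$. Then $|f(\pi_0u)|\le4d_0(u)$, so by Cauchy–Schwarz
$$
|F(u)|\le5\sum_{m\ge0}S_md_m(u)\le C\Big(\sum_{i\ge0}a_i^2\Big(\sum_{m\ge0}4^{-(m-i)_+}S_m\Big)^2\Big)^{1/2}.\tag{3.2}
$$
By (3.1), $\sigma_m\le2^{m-i}\sigma_i$ for $m\ge i$, and $\sigma_m^2\le2^{m-i}(1+i-m)\sigma_i^2$ for $m\le i$. Minkowski's inequality therefore bounds the $L^4$ norm of the right side of (3.2) by $C(\sum_ia_i^2\sigma_i^2)^{1/2}$.

Since $\tau(k_0)\le k_0\le CN$, we have $a_0^2\sigma_0^2\le Ck_0\le CD$. For $i\ge1$, monotonicity of $\lambda_k$ and (3.1) give
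$$
a_i^2\sigma_i^2\le16\sum_{k_{i-1}/2<k\le k_{i-1}}\lambda_k(N+\tau(k)).
$$
If $k>k_0/2$, then $\log(1+N\lambda_k)\le D/k\le1$, and hence $N\lambda_k\le2\log(1+N\lambda_k)$. Consequently
$$
\sum_ia_i^2\sigma_i^2\le C\Big(D+\sum_k\lambda_k\tau(k)\Big).\tag{3.3}
$$

To prove (b), note that $|F(u)-F(\pi_Mu)|$ obeys (3.2) with the sums restricted to $m>M$, and with no condition on $|f(u)|$. Bound $\sigma_m$ by its value for $J=\infty$. By (3.3) and dominated convergence, the resulting $L^4$ bound tends to zero as $M\to\infty$.

*Step 3: replacing $D$ by $D_J(N)$.* We have $\||Z|\|_4\le C\sqrt{NJ}$. If $D_J(N)=J$, part (a) follows from $|F(u)|\le|f(u)||Z|$.

Otherwise $J\log(1+N\lambda_J)\le D_J(N)<J$, so $N\lambda_J\le2$ and $NJ\lambda_J\le2D_J(N)$. Let $P$ project onto the first $J$ coordinates. For $u$ as in (a),
$$
|F(u)-F(Pu)|\le\lambda_J^{1/2}|Z|,\qquad|f(Pu)|\le3a_0 .
$$
The first bound has $L^4$ norm at most $C\sqrt{D_J(N)}$. To bound $F(Pu)$, apply Steps 1 and 2 with $\lambda_k$ replaced by zero for $k>J$, omitting blocks with $a_i=0$. Then $D=D_J(N)$, and (3.3) proves (a). ∎

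### 3.2. A lower bound

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ near zero, is supported in $(-5,5)$, and satisfies $|\beta'|\le1/4$.

A *cell* has a finite set of *inputs* contained in $\{2,3,\dots\}$, a finite set $S$ of *outputs*, and a height $h\in(0,1]$. It also has a family $\mathcal A$ of nonempty subsets of $S$, each of size at most $s$. Let $P$ project onto the input coordinates. Choose points $x_A$, $A\in\mathcal A$, in the range of $P$ which, together with $x_\emptyset=0$, are at mutual distance at least $10h\sqrt s$. The cell defines the smooth map
$$
H(u)=h\sum_{A\in\mathcal A}\beta\Big(\frac{\|Pu-x_A\|_X}{h\sqrt s}\Big)\mathbf 1_A\ \in[0,h]^S .
$$
The summands have disjoint supports. Hence $H$ is $\frac14$-Lipschitz, $|H|^2\le h^2s$, and $H(x_A)=h\mathbf 1_A$, including for $A=\emptyset$.

We use two kinds of cell, each with a *gain* $\gamma$ and a *cost* $\omega$. Here $\lambda$ denotes the smallest prior variance of an input.

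- A *sparse cell of size $l$* has $l$ inputs and $2^l$ outputs, and $\mathcal A$ consists of the singletons, so $s=1$. We can take $\|x_A\|_X\le30h$, because a maximal $10h$-separated subset of that ball containing $0$ has at least $3^l$ points. Put $\gamma=hl$ and $\omega=h^2(N+1/\lambda)$.
- A *dense cell of size $q$* has one input $k$ and $q$ outputs, and $\mathcal A$ consists of all nonempty subsets, so $s=q$. The points $x_A$ are $10h\sqrt q\,i\,e_k$ for $1\le i<2^q$. Put $\gamma=hq\sqrt N$ and $\omega=h^2q(N+4^q/\lambda)$.

A *system* is a finite collection of cells with disjoint inputs and disjoint outputs. We again write $H$ for the concatenation of their maps. It is $\frac14$-Lipschitz, does not depend on $u_1$, and satisfies $|H|^2\le\sum h^2s$, with the sum taken over cells.

**Lemma 3.3.** *Consider a system, with only dense cells in model (i). Suppose $g_j=1$ at all its outputs. With probability at least $c$, there is $v\in E$ with $v_1=0$ and*
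$$
\sum_{j}\big(\ell_j(1+H_j(v))-\ell_j(1)\big)-\tfrac12\|v\|_E^2\ \ge\ c\sum\gamma-C\sum\omega .\tag{3.4}
$$
*The sum on the left is over the outputs, and the event depends only on their observations.*

*Proof.* In a sparse cell, take $A=\{j\}$ for some $j$ with $W_j(1+h)\ge chl$, and take $A=\emptyset$ if there is none. By Proposition 2.2(d), such a $j$ exists with probability at least $1-(1-c2^{-l})^{2^l}\ge1-e^{-c}$. In a dense cell, take $A=\{j:W_j(1+h)\ge ch\sqrt N\}$, with $c$ as in Proposition 2.2(c).

Let $v$ be the sum of the chosen points $x_A$. Let $V$ be the sum of $hl|A|$ over the sparse cells and $h\sqrt N|A|$ over the dense cells. Then $0\le V\le\sum\gamma$ and $\mathbb EV\ge c\sum\gamma$. Hence $V\ge\frac c2\sum\gamma$ with probability at least $c/2$.

The terms $W_j$ contribute at least $cV$ to the left side of (3.4). The terms $K$ and the prior penalty together subtract at most $C\sum\omega$. ∎

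## 4. Existence and well-posedness

In this section $\mathcal G\in\mathbb G_\infty$, the values of $n$ and $\varepsilon$ are fixed, and $\hat u_J$ is a MAP estimator based on the first $J$ components.

### 4.1. The convergent case

**Theorem 4.1 (Existence of minimizers).** *Assume model (i), or assume $\sum_kk\lambda_k<\infty$. Let $\mathcal G\in\mathbb G_\infty$ and $u^\dagger\in X$. Almost surely, $\Phi_J\to\Phi_\infty$ uniformly on bounded subsets of $E$, the sequence $(\hat u_J)$ is bounded in $E$, and each of its cluster points in $X$ minimizes $I_\infty$. In particular, $I_\infty$ has a minimizer.*

*Proof.* The hypothesis says that $Q_\infty(N)<\infty$. Write $\Phi_J(u;y)=K_J(u)-K_J(0)-F_J(u)$, where
$$
K_J(u)=\sum_{j\le J}K(g_j,\mathcal G_j(u)),\qquad F_J(u)=\sum_{j\le J}\big(W_j(\mathcal G_j(u))-W_j(\mathcal G_j(0))\big).
$$
Let $B_R$ be the closed ball of radius $R$ in $E$, with the topology of $X$. The set $\mathcal G(B_R)-g$ is compact in $\ell^2$, so $K_J$ converges uniformly on $B_R$.

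Up to a constant factor, both $F_J$ and $F_{J'}-F_J$ are sums of two processes of the kind in Proposition 3.2. At each fixed $u$, the sequence $F_J(u)$ is Cauchy in $L^4$ by Proposition 2.2(a),(b). Proposition 3.2(b), after rescaling, then shows that $F_J$ is Cauchy in $L^4(\Omega;C(B_R))$. Being a martingale, it also converges almost surely in $C(B_R)$.

Let $M(R)=\sup_J\sup_{B_R}|F_J|$. Apply Proposition 3.2(a) with radius $R\max\{1,\sqrt{N\lambda_1}\}$, and then Doob's inequality. This gives $\|M(R)\|_4\le C_NR$. Thus $\sum_m\mathbb E(4^{-m}M(2^m))^4<\infty$, and $M(R)=o(R^2)$ almost surely. Since
$$
I_J(u)\ge\tfrac12\|u\|_E^2-K_\infty(0)-M(\|u\|_E),\qquad I_J(0)=0,
$$
all the $\hat u_J$ lie in one random ball $B_R$. Compactness of $B_R$, uniform convergence of the continuous functions $\Phi_J$, and lower semicontinuity of $\|\cdot\|_E$ give the remaining claims. ∎

The limit $\Phi_\infty$ need not be continuous on $X$. We therefore do not claim that its minimizers in Theorem 4.1 are small-ball modes of the limiting posterior.

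### 4.2. The divergent case

**Theorem 4.2 (A well-posed posterior without modes).** *Assume $\sum_kk\lambda_k=\infty$. There is $\mathcal G\in\mathbb G_\infty$, with $\mathcal G-\mathbf 1:X\to\ell^2$ bounded and infinitely differentiable, such that the following holds in models (ii) and (iii), for all $n$, $\varepsilon$ and $u^\dagger\in X$.*

*(a) The data lie almost surely in a separable Banach space $Y$, independent of $u^\dagger$. For every $y\in Y$, the function $\Phi_\infty(\cdot\,;y)$ is smooth on $X$ and the posterior is well defined. For $\|y\|_Y,\|y'\|_Y\le R$,*
$$
d_{\mathrm{Hell}}(\mu^y,\mu^{y'})\le C(R,n,\varepsilon)\,\|y-y'\|_Y .
$$

*(b) Almost surely, $\inf_EI_\infty=-\infty$, the posterior has no weak mode and hence no MAP estimator, and $\|\hat u_J\|_X\to\infty$.*

*Proof.* Let $b$ range over $2,4,8,\dots$. Monotonicity of $\lambda_k$ gives
$$
\sum_bb^2\lambda_{2b}=\infty,\qquad\sum_bb^2\lambda_{2b}^2\le\Big(\sum_bb\lambda_{2b}\Big)^2\le T^2.\tag{4.1}
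$$
For $m\ge1$ put $r_m=e^{-m^5}/20$. By (4.1), there is a finite set $\mathcal B_m$ of such $b$ with
$$
\sum_{b\in\mathcal B_m}b^2\lambda_{2b}\ge m^4,\qquad\sum_{b\in\mathcal B_m}b^2\lambda_{2b}^2\le r_m^2 .
$$
Set $\theta_m=m^3/\sum_{b\in\mathcal B_m}b^2\lambda_{2b}\le1/m$.

The $m$th system has, for each $b\in\mathcal B_m$, a sparse cell with inputs $b,\dots,2b-1$ and height $h=\theta_mb\lambda_{2b}$. Writing $H^m$ for its map, we have
$$
|H^m|\le r_m,\qquad\sum\gamma=m^3,\qquad\sum\omega\le Nr_m^2+m^2 .
$$
Let the output sets $S_1,S_2,\dots$ of these systems be consecutive intervals partitioning $\mathbb N$, and define
$$
\mathcal G_j(u)=1+\beta\Big(\frac{u_1-m}{r_m}\Big)H_j^m(u),\qquad j\in S_m .
$$
The $m$th block of $\mathcal G-\mathbf 1$ is $\frac12$-Lipschitz and vanishes outside the slab $U_m=\{|u_1-m|<5r_m\}$. The slabs are disjoint and locally finite. Hence $\mathcal G$ has the stated properties, and $\Phi_\infty$ is locally a finite sum. The construction does not involve $n$ or $\varepsilon$.

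(a) In this part, constants may depend on $R$, $n$ and $\varepsilon$. Let $d=1$ in model (ii) and $d=2$ in model (iii). If $j$ is an output of cell $b$ in system $m$, put $w_j=(mb)^{1/d}$. Let $Y$ consist of the sequences $(y_j)$ in $\mathbb R^n$ with $|y_j|/w_j\to0$, normed by $\sup_j|y_j|/w_j$.

We have $\mathbb P(|y_j|^d>x)\le Ce^{-cx}$, and $\sum_m\sum_{b\in\mathcal B_m}2^be^{-\delta mb}<\infty$ for every $\delta>0$. By Borel–Cantelli, the data lie in $Y$ almost surely.

The difference $\ell_j(t)-\ell_j(1)$ is a polynomial in $y_j$ of degree at most $d$, with coefficients $O(|t-1|)$. We use this polynomial to define $\Phi_\infty$ for all $y\in Y$. At any $u\in U_m$, at most one output of each cell of system $m$ differs from $1$, and it does so by at most $h$. Since $\sum_b h\,mb=m^4$, it follows that on $U_m$
$$
|\Phi_\infty(u;y)|\le Cm^4,\qquad|\Phi_\infty(u;y)-\Phi_\infty(u;y')|\le Cm^4\|y-y'\|_Y .
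$$
Outside the slabs $\Phi_\infty=0$, and $\mu_0(U_m)\le Ce^{-m^5}$. The normalizing constant is therefore finite and at least $\mu_0(u_1\le0)=1/2$. Moreover,
$$
\big\|e^{-\Phi_\infty(\cdot;y)/2}-e^{-\Phi_\infty(\cdot;y')/2}\big\|_{L^2(\mu_0)}^2\le C\|y-y'\|_Y^2\sum_mm^8e^{Cm^4-m^5}.
$$
The series converges. Normalizing the two functions in $L^2(\mu_0)$ gives the Hellinger bound, as in [11].

(b) For all but at most one $m$, we have $g_j=1$ on $S_m$. The corresponding events of Lemma 3.3 are independent and have probability at least $c$, so almost surely infinitely many occur. When the $m$th occurs, there is $v\in E$ with $v_1=0$ and
$$
I_\infty(me_1+v)\le\frac{m^2}{2\lambda_1}-cm^3+C(Nr_m^2+m^2).
$$
Thus $\inf_E I_\infty=-\infty$. Since $\Phi_\infty$ is continuous, the characterization quoted in Section 2.1 shows that there is no weak mode.

Finally, $I_J(me_1+v)=I_\infty(me_1+v)$ once $J\ge\max S_m$, so $\min I_J\to-\infty$. A bounded subset of $X$ meets only finitely many slabs, so on that set $I_J$ is bounded below uniformly in $J$. Hence $\|\hat u_J\|_X\to\infty$. ∎

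## 5. Consistency of MAP estimators

### 5.1. Small noise and large data limits

For finite $J$, define the worst-case risk
$$
\mathcal R(n,\varepsilon,J)=\sup_{\mathcal G\in\mathbb G_J}\ \sup_{\|u^\dagger\|_E\le1}\mathbb E\,|\mathcal G(\hat u_J)-\mathcal G(u^\dagger)|^2 .
$$
As in [3, 4], the error is measured in data space because $\mathcal G$ need not be injective.

**Theorem 5.1 (Worst-case risk).** *For all $n,J\in\mathbb N$ and $\varepsilon\in(0,1]$,*
$$
\mathcal R(n,\varepsilon,J)\asymp\frac QN=\begin{cases}D_J(N)/N&\text{in model (i)},\\ (D_J(N)+\Lambda_J)/N&\text{in models (ii), (iii)}.\end{cases}
$$
*In addition:*

*(a) For every $\mathcal G\in\mathbb G_J$ and $u^\dagger\in E$,*
$$
\mathbb E|\mathcal G(\hat u_J)-\mathcal G(u^\dagger)|^2\le C(Q+\|u^\dagger\|_E^2)/N .
$$

*(b) There is $Q_0$, depending only on the prior, with the following property. If $Q\ge Q_0$, there is $\mathcal G\in\mathbb G_J$, depending on $N$ and $J$, such that for every $u^\dagger\in X$ with $u_1^\dagger\le0$,*
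$$
\mathbb P\big(|\mathcal G(\hat u_J)-\mathcal G(u^\dagger)|^2\ge cQ/N\big)\ge c .
$$

The lower bound requires a system that makes efficient use of $J$ outputs.

**Lemma 5.2.** *If $2\le J<\infty$, there is a system as in Lemma 3.3 with at most $J/2$ outputs and $|H|\le1/4$, for which the right side of (3.4) is at least $cQ$.*

*Proof.* Put $x_k=N\lambda_k$, $p_k=x_k/(1+x_k)$ and $\tilde\lambda_k=\lambda_k/(1+x_k)$. Let $\theta>0$ be a small constant. We build two systems, in both of which $\omega\le5\theta\gamma$ for every cell. For small $\theta$, the right side of (3.4) is then at least $c\sum\gamma$.

*Dense cells.* Form a nonincreasing list in which $p_k$ appears $\bar q_k=\lfloor1+\log_4(1+x_k)\rfloor$ times, for $2\le k\le J$. Select its first $\lfloor J/2\rfloor$ entries, and let $q_k$ be the number selected with index $k$. Whenever $q_k\ge1$, take a dense cell of size $q_k$ with input $k$ and height $h=\theta\sqrt N\tilde\lambda_k$. Since $4^{q_k}\le4(1+x_k)$ and $q_k\le1+x_k$,
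$$
\gamma=\theta q_kp_k,\qquad\omega\le5\theta\gamma,\qquad h^2q_k\le\theta^2\lambda_k .
$$
In particular $|H|\le\theta\sqrt T\le1/4$.

We claim that $\sum_kq_kp_k\ge cD_J(N)$. If every selected entry is at least $1/2$, the sum is at least $cJ$. Otherwise each unselected entry has $x_k<1$ and $\bar q_k=1$, so there are at most $J$ of them. The selected entries then carry at least a quarter of the total. This total satisfies
$$
\sum_{k=2}^J\bar q_kp_k\ge c\sum_{k=2}^J\log(1+x_k)\ge cD_J(N),
$$
where we used $\log(1+x_1)\le(\lambda_1/\lambda_2)\log(1+x_2)$. The claim follows, and it settles model (i).

*Sparse cells.* Consider each power of two $b$ with $\tau_J(2b)\ge4$. Let $l$ be the largest power of two not exceeding $\tau_J(2b)/2$, so that $l\le b$. Split the inputs $b,\dots,2b-1$ among $b/l$ sparse cells of size $l$ and height $h=\theta l\tilde\lambda_{2b}$. Then $\omega\le\theta\gamma$, and
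$$
|H|^2\le\theta^2\sum_bb^2\lambda_{2b}^2\le\theta^2T^2\le1/16 .
$$
Each $b$ uses $(b/l)2^l\le(Jb/2)^{1/2}$ outputs. Since $2b\le e^{-4}J$, the total is at most $J/2$.

By (3.1), $\tau_J(k)\le2\tau_J(2b)$ for $2b\le k<4b$. Indices $k$ outside these ranges have $\tau_J(k)\le8$. Therefore
$$
\sum\gamma=\theta\sum_bb\,l\,\tilde\lambda_{2b}\ge\frac\theta{16}\Big(\sum_k\tau_J(k)\tilde\lambda_k-8T\Big).
$$
Using $k\lambda_k\le T$ and $p_k\le\min\{1,\log(1+x_k)\}$, we also have
$$
\sum_k\tau_J(k)(\lambda_k-\tilde\lambda_k)\le T\sum_{k\le J}p_k\le TD_J(N).
$$
As $D_J(N)\ge c$, this gives $\sum\gamma\ge c\Lambda_J-CD_J(N)$. One of the two systems thus has $\sum\gamma\ge cQ$. ∎

*Proof of Theorem 5.1.* (a) Put
$$
W(u)=\sum_jW_j(\mathcal G_j(u)),\qquad w(u)=\max\big\{\|u-u^\dagger\|_E,\ \sqrt N|\mathcal G(u)-g|\big\}.
$$
Apply Proposition 3.2(a) to the maps $v\mapsto C^{-1}\big(\varphi_\alpha(g_j,\mathcal G_j(u^\dagger+v))\big)_j$. It shows that $M(R)=\sup_{w(u)\le R}|W(u)|$ satisfies $\|M(R)\|_4\le CR\sqrt Q$.

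We have $I_J(\hat u_J)\le I_J(u^\dagger)$ and $\frac12\|u\|_E^2\ge\frac14\|u-u^\dagger\|_E^2-\frac12\|u^\dagger\|_E^2$. With Proposition 2.2(a), these give
$$
c\,w(\hat u_J)^2\le W(\hat u_J)+\|u^\dagger\|_E^2 .
$$
Let $R^2\ge2\|u^\dagger\|_E^2/c$. The event $R<w(\hat u_J)\le2R$ forces $M(2R)\ge cR^2/2$, and so has probability at most $CQ^2/R^4$. Summing over dyadic multiples of $R$ gives $\mathbb P(w(\hat u_J)>R)\le CQ^2/R^4$. Integrating this tail yields $\mathbb Ew(\hat u_J)^2\le C(Q+\|u^\dagger\|_E^2)$.

(b) Since $Q\le CJ$, taking $Q_0$ large ensures $J\ge2$. Take the system of Lemma 5.2, for which the right side of (3.4) is at least $c_1Q$. We arrange that this gain is available only at states with a large error.

Let $r^2=\delta Q/N$ and $J_0=\lceil J/2\rceil$, where $\delta$ is a small constant, so that $r\le\sqrt{J_0}$. Put
$$
z(u)=\min\{(u_1)_+/2,\ r\},\qquad\chi(u)=\min\{(u_1-2r)_+,\ 1\}.
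$$
Define $\mathcal G_j=1+\chi H_j$ on the outputs of the system, $\mathcal G_j=1+z/\sqrt{J_0}$ on $J_0$ further indices, and $\mathcal G_j=1$ on any that remain. Both nonconstant blocks are $\frac12$-Lipschitz, so $\mathcal G\in\mathbb G_J$. If $u_1^\dagger\le0$, then $g=\mathcal G(0)=\mathbf 1$.

With probability at least $1/2$, the sums of $Z_j^1$ and of $Z_j^2$ over the $J_0$ further indices are at most $C\sqrt{NJ_0}$ in absolute value. On this event, those indices contribute to $\Phi_J$ at least $cNz^2-C\sqrt Nz\ge-C$, and at most $CNz^2+C$. This event is independent of the event in Lemma 3.3, so both occur with probability at least $c$. Suppose that they do.

If $|\mathcal G(u)-g|<r$, then $z(u)<r$ and $\chi(u)=0$, so $I_J(u)\ge-C$. On the other hand, with $v$ from Lemma 3.3,
$$
I_J\big((2r+1)e_1+v\big)\le-c_1Q+CNr^2+C+\frac{(2r+1)^2}{2\lambda_1}\le-(c_1-C\delta)Q+C .
$$
Choose $\delta$ small and then $Q_0$ large. Every minimizer of $I_J$ then has error at least $r$, which proves (b).

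Part (a) gives $\mathcal R\le CQ/N$. Part (b) with $u^\dagger=0$ gives $\mathcal R\ge cQ/N$ when $Q\ge Q_0$.

If $Q<Q_0$, take $\mathcal G_1(u)=1+\min\{(u_1)_+,1\}$ and let all other components equal $1$. For a small constant $c$, the states $0$ and $cN^{-1/2}e_1$ lie in the unit ball of $E$, and their data laws have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point bound shows that every estimator has risk at least $c'/N\ge c'Q/(Q_0N)$ at one of them. ∎

By dominated convergence, $D_\infty(N)/N\to0$. Consider any sequence of problems with $N\to\infty$. Theorem 5.1 shows that $\mathcal R\to0$ always holds in model (i), whereas in models (ii) and (iii)
$$
\mathcal R\to0\quad\Longleftrightarrow\quad\Lambda_J/N\to0 .
$$

**Example 5.3.** Suppose $\lambda_k\asymp k^{-a}$ with $a>1$. In models (ii) and (iii), for $J\ge3$,
$$
\mathcal R\asymp\frac{\min\{J,N^{1/a}\}}N+\frac1N\times\begin{cases}(\log J)^{2-a},&1<a<2,\\ \log\log J,&a=2,\\ 1,&a>2.\end{cases}
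$$
Brownian motion in $L^2(0,1)$ has $a=2$, so Theorem 4.2 applies to it. On the $d$-dimensional torus, the covariance $(I-\Delta)^{-s}$ has $a=2s/d$. It defines a prior on $L^2$ when $s>d/2$, but MAP estimation is consistent uniformly in $J$ exactly when $s>d$.

### 5.2. Comparison with the posterior

The half-space in Theorem 5.1(b) has prior probability $1/2$. The lower bound therefore persists when the true state is drawn from the prior. In the same setting, a posterior sample has an error bound free of $J$. The proof is an information inequality in the spirit of [15].

**Proposition 5.4.** *Let $J\le\infty$ and $\mathcal G\in\mathbb G_J$. Draw $u\sim\mu_0$, then $y\sim\mathbb P_u$, then $u'\sim\mu^y$. In all three models,*
$$
\mathbb E|\mathcal G(u')-\mathcal G(u)|^2\le CD_\infty(N)/N .
$$

*Proof.* By Proposition 2.2(a),(b) and Cauchy–Schwarz, there are constants $\theta,c>0$ such that
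$$
\Psi(u,y,v)=\theta\big(\Phi_J(u;y)-\Phi_J(v;y)\big)+cN|\mathcal G(u)-\mathcal G(v)|^2
$$
satisfies $\int e^{\Psi(u,y,v)}\,\mathbb P_u(\mathrm dy)\le1$ for all $u,v$. For $J=\infty$ we use Fatou's lemma here.

Compare the law of $(u,y,u')$ with the law obtained when $u'$ is an independent prior sample. Their relative entropy is the mutual information $\mathsf I(u;y)$. The Donsker–Varadhan inequality gives $\mathbb E\Psi(u,y,u')\le\mathsf I(u;y)$. The pairs $(u,y)$ and $(u',y)$ have the same law, and $\Phi_J(u;y)$ is integrable by Proposition 2.2. Hence
$$
cN\,\mathbb E|\mathcal G(u')-\mathcal G(u)|^2\le\mathsf I(u;y).
$$

Let $\zeta$ be an independent prior sample and put $v_k=\sqrt{p_k}\,u_k+\sqrt{1-p_k}\,\zeta_k$, where $p_k=N\lambda_k/(1+N\lambda_k)$. Then
$$
\mathsf I(u;v)=\tfrac12D_\infty(N),\qquad\mathbb E\|u-v\|_X^2\le2\sum_k\lambda_k(1-p_k)\le2D_\infty(N)/N .
$$
The chain rule, data processing and Proposition 2.2(a) now give
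$$
\mathsf I(u;y)=\mathsf I(v;y)+\mathsf I(u;y\mid v)\le\mathsf I(u;v)+\mathbb E\,\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_v)\le CD_\infty(N).\qquad∎
$$

## 6. Conclusions and future work

Under Assumptions 2.1, Gamma and mixed Gaussian noise add the term $\Lambda_J/N$ to the worst-case rate of MAP estimation. Boundedness of MAP estimators as $J\to\infty$, and their consistency uniformly in $J$, hold over this class exactly when $\sum_kk\lambda_k<\infty$. A dominating measure is therefore not enough to extend the MAP theory of [4] to infinite-dimensional data, even when the posterior is well-posed.

The result also has a reassuring side. Since $\Lambda_J\le T\log J$, inconsistency requires a data dimension at least exponential in the precision, along a subsequence.

Our extremal maps are built for the purpose, and we impose no uniform bound on their higher derivatives. It remains to find the threshold for smoother classes and for specific PDE models, and to treat correlated noise. We also leave open whether the minimizers in Theorem 4.1 are always small-ball modes.

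## Appendix A. Additional proofs

*Proof of Proposition 2.2.* We drop the index $j$. In models (i) and (ii), take $Z^2=0$ and $\varphi_2=0$.

In model (i),
$$
Z^1=\varepsilon^{-1}\sum_i\xi_i,\qquad\varphi_1=t-g,\qquad K=N(t-g)^2/2 .
$$

In model (ii), $S=\varepsilon^{-2}\sum_i\eta_i$ has the Gamma law with shape $N$ and rate $1$. Up to a term free of $t$, we have $\ell(t)=-N\log t-Sg/t$. Hence
$$
Z^1=S-N,\qquad\varphi_1=1-g/t,\qquad K=N\big(g/t-1-\log(g/t)\big).
$$

In model (iii), write $y_i=g+\varepsilon\sqrt{1+g^2}\,\zeta_i$ with $\zeta_i$ standard Gaussian, and put $q=(1+g^2)/(1+t^2)$. Expanding the Gaussian log-density gives
$$
Z^1=\varepsilon^{-1}\sum_i\zeta_i,\quad Z^2=\sum_i(\zeta_i^2-1),\quad\varphi_1=\frac{(t-g)\sqrt{1+g^2}}{1+t^2},\quad\varphi_2=\frac{1-q}2,
$$
$$
K=\frac{N(t-g)^2}{2(1+t^2)}+\frac n2(q-1-\log q).
$$

Part (a) follows from $g,t\in[1,2]$ and $n\le N$. Part (b) follows from the Gaussian and Gamma moment generating functions.

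For (c), suppose that a centred variable $V$ satisfies $\|V\|_4\le C\|V\|_2$. Hölder's inequality gives $\mathbb EV_+=\frac12\mathbb E|V|\ge c\|V\|_2$. The Paley–Zygmund inequality then gives
$$
\mathbb P(V\ge c\|V\|_2)\ge c.\tag{A.1}
$$
For $V=W(1+h)$, parts (a) and (b) give $\|V\|_4\le Ch\sqrt N$. Also $\|V\|_2\ge\varphi_1\sqrt N\ge ch\sqrt N$, because $Z^1$ and $Z^2$ are uncorrelated. This proves (c).

For (d), let $V$ be $S$ in model (ii) and $\sum_i\zeta_i^2$ in model (iii). Its mean is at least $1$ and its kurtosis is at most $15$. Its density satisfies $p(s+x)\ge e^{-x}p(s)$ for $s\ge1$ and $x\ge0$. By (A.1),
$$
\mathbb P(V-\mathbb EV\ge x)\ge e^{-x}\,\mathbb P(V\ge\mathbb EV)\ge ce^{-x}.
$$
Take $x=l\log2$. In model (ii), conclude using $\varphi_1\ge h/2$. In model (iii), $\varphi_2\ge h/5$ and $\varphi_1\ge0$. By the symmetry $\zeta\mapsto-\zeta$, requiring also $Z^1\ge0$ only halves the probability. ∎

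*Proof of Lemma 3.1.* For a unit vector $w$, the variable $\langle w,Z\rangle$ satisfies the bound in Proposition 2.2(b). Hence
$$
\mathbb P(|\langle w,Z\rangle|>x)\le2e^{-\min\{x^2/N,\,x\}/8},\qquad\|\langle w,Z\rangle\|_p\le C(\sqrt{Np}+p).\tag{A.2}
$$
In model (i) the term $p$ can be omitted. For any random variables $V_w$,
$$
\Big\|\max_{w\in\mathcal W}|V_w|\Big\|_4\le e^{A/4}\max_{w\in\mathcal W}\|V_w\|_{4k}.\tag{A.3}
$$
This settles model (i), and gives the bound $C_A\sqrt{k(N+k)}$ in the other models.

It remains to prove the bound $C_A\sqrt{k(N+t)}$, where $t=\log_+(J/k)$. Put $B=N+16t$, $Z_j'=Z_j\mathbf 1\{|Z_j|\le B\}$ and $Z''=Z-Z'$. By (A.2), $\mathbb P(|Z_j'|>x)\le2e^{-x^2/(8B)}$. The independent variables $Z_j'-\mathbb EZ_j'$ are therefore sub-Gaussian with variance proxy $CB$, and (A.3) gives
$$
\Big\|\max_{w\in\mathcal W}|\langle w,Z'-\mathbb EZ'\rangle|\Big\|_4\le C_A\sqrt{kB}.
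$$
Again by (A.2), $\mathbb E(Z_j'')^2\le\mathbb E(Z_j'')^4\le Ce^{-B/16}\le Ce^{-t}$. Since $Je^{-t}\le k$, independence gives $\mathbb E|Z''|^4\le Ck^2$. Finally, $|\langle w,Z''-\mathbb EZ''\rangle|\le|Z''|+\mathbb E|Z''|$ for every unit vector $w$, so this part contributes at most $C\sqrt k$. ∎
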